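\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\fro[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand\jj{\mathsf j}
\newcommand\HH{\mathsf H}
\newcommand\KK{\mathcal K}
\newcommand\md{\mathrm{md}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The resolution limit for pulses of unknown shape from multiple snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately pulses closer than the Rayleigh length can be located from multiple snapshots when their common shape is unknown. The shape is only required to have bounded dynamic range in the Fourier domain. For every configuration of separated clusters and well-conditioned amplitudes, the optimal amplification of small noise is given by an explicit linear program, up to the square root of the number $S$ of pulses. A polynomial-time variant of ESPRIT attains it. If the pulses in each cluster are about $\delta$ Rayleigh lengths apart, then not knowing the shape costs exactly a factor $1/\delta$ when all clusters have the same size $\lambda\ge2$, and only a constant when the sizes are not all equal. In particular, the critical noise level for one such cluster is $\delta^{S+1}$, compared with $\delta^S$ for a known shape. Random sub-arrays with $O(S\ln S\ln M)$ uncalibrated sensors achieve the accuracy of a full array with order $M$ sensors. For $2\le L\le S$ generic real snapshots of one cluster, we show that the local critical exponent is $S-1+\lceil 2(S-1)/(L-1)\rceil$.
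\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} ask how close pulses can be and still be resolved when their shape is unknown. Each of $L$ snapshots has the form
\begin{equation}
y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\qquad l=1,\dots,L,
\end{equation}
and is observed through noisy samples of its Fourier transform. The shape $g$, the amplitudes $x_{k,l}$ and the locations $\tau_k\in[0,T)$ are all unknown. The same equations describe direction finding with a linear array whose sensors have unknown gains and phases. A translation of $g$ compensates a translation of all locations, so the goal is to find the locations up to a common shift.

Bresler and Delaney \cite{BD} observed that ESPRIT \cite{RK} is exact without noise if the Fourier transform of $g$ agrees on two sub-arrays. Kalra and Lee \cite{KL} bounded its error when this agreement is approximate and noise is present, and they proposed random sub-arrays to save sensors. Their bounds contain a bias that persists without noise. Their two theorems also require a separation of the order of the Rayleigh length. It has remained open how far below that length one can go, and whether an unknown shape makes the problem intrinsically harder there.

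\noindent\textbf{Contributions: }
We answer both questions for clustered configurations. We attach to each configuration a number $\KK$, computed by linear programming. A self-calibrating version of ESPRIT amplifies noise by $O(\KK)$ and has no bias (Theorem~\ref{thm:upper}). No estimator improves on this by more than a factor $O(\sqrt S)$ (Theorem~\ref{thm:lower}).

We then evaluate $\KK$ (Theorem~\ref{thm:eval}). When the clusters have a common scale $\delta$, the unknown shape costs one power of $1/\delta$ if they have equal sizes $\lambda\ge2$, and only a constant otherwise. A single isolated pulse, anywhere, removes the cost for all clusters. Unlike in the case of a known shape, an equispaced cluster is not always the hardest one. Finally, we obtain the same accuracy from a number of sensors nearly linear in $S$ (Theorem~\ref{thm:random}), and we determine how resolution deteriorates when $L<S$ (Theorem~\ref{thm:few}).

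The table lists the exponent $n$ for which $\delta^n$ is the critical noise level for one cluster of $S$ pulses with spacing of order $\delta$.
\begin{center}
\begin{tabular}{llll}
\hline
Shape & Amplitudes & $n$ & Reference\\ \hline
known & one snapshot & $2S-1$ & \cite{BGY,LZ}\\
known & rank $S$ & $S$ & \cite{LZGL,LYSPA,HL}\\
unknown & rank $S$ & $S+1$ & Corollary~\ref{cor:minimax}\\
unknown & generic real, $2\le L\le S$ & $S-1+\lceil 2(S-1)/(L-1)\rceil$ & Theorem~\ref{thm:few} (local)\\ \hline
\end{tabular}
\end{center}

\noindent\textbf{Related Work: }
For a known shape and clusters of at most $\lambda$ pulses, multi-snapshot ESPRIT amplifies noise by $O(\delta^{1-\lambda})$. This was shown by Li, Zhu, Gao and Liao \cite{LZGL} and, under weaker conditions, by Huang and Liu \cite{HL}. For unknown gains, Eldar, Liao and Tang \cite{ELT} proved uniqueness and stability from the Toeplitz structure of the covariance, which requires uncorrelated sources. The convex methods in \cite{Chi,YTW} require separated locations and a shape in a known random subspace. Lian, Zhu and Cao \cite{LZC} found that an unknown response causes no loss of quantum Fisher information for two equally bright incoherent sources. That is a different observation model, in which the source weights are known.

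Several ingredients of our estimator are borrowed. Placing an unknown diagonal matrix in the invariance equation of ESPRIT goes back to \cite{ASO,SG}. We solve the resulting equation as in the direct linear transformation of computer vision \cite{HZ}. Long shifts are a form of decimation \cite{BGY}. Joint diagonalization by a random combination and Rayleigh quotients is studied in \cite{HKP}. Our treatment of the singular value decomposition is as in \cite[Lemma~2.3]{HL}, and Lemma~\ref{lem:ingham} is a discrete Ingham inequality of the type in \cite{BKL}. The main new arguments are the rigidity estimate in Lemma~\ref{lem:rigid}, the matching construction of nearly indistinguishable signals, and the rank computation in Lemma~\ref{lem:jets}.

\noindent\textbf{Notation: }
We write $\norm{\cdot}$ and $\fro{\cdot}$ for the spectral and Frobenius norms, $\sigma_k$ for the $k$th singular value, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $\rho,\kappa,\lambda,\gamma$ in (A1)--(A3) below. They do not depend on $S$, $M$, $L$ or the separation.

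\noindent\textbf{Organization: }
Section~\ref{sec:pert} describes the estimator and a perturbation bound for general sub-arrays. Section~\ref{sec:full} derives the resolution limit for the full array. Section~\ref{sec:random} treats random sub-arrays, and Section~\ref{sec:few} treats $L\le S$. Section~\ref{sec:concl} discusses what remains open. Proofs are in the Appendix.

\section{Perturbation analysis of self-calibrating ESPRIT}
\label{sec:pert}
As in \cite[Section~IV]{KL}, we sample at the frequencies $m/(2T)$ with $0\le m\le2M-2$. Choose the unit of time so that $T=\pi$, and let $G_m$ be the Fourier samples of $g$. The data are
\[
\widehat{\bm Y}=\bm Y+\bm Z,\qquad \bm Y=\bm G\bm\Phi\bm X,\qquad \bm G=\diag(G_m),\quad (\bm\Phi)_{m,k}=e^{-\jj m\tau_k},\quad(\bm X)_{k,l}=x_{k,l}.
\]
Let $S\ge2$ and $\mathcal T=\{\tau_1<\dots<\tau_S\}$. Write $\Delta$ for the smallest gap in $\mathcal T$ and $\delta=\min(1,M\Delta)$. We measure errors by the matching distance up to a shift,
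\[
\md(\mathcal T,\widehat{\mathcal T})=\min_{s\in\mathbb R}\ \min_{\varpi\in\mathrm{perm}(S)}\ \max_k|\tau_k-\widehat\tau_{\varpi(k)}-s|.
\]
Our assumptions on the shape and amplitudes are as follows.
\begin{itemize}
\item[(A1)] $1\le|G_m|\le\rho$ for all $m$.
\item[(A2)] $\sqrt L\le\sigma_S(\bm X)\le\norm{\bm X}\le\kappa\sqrt L$.
\end{itemize}
The lower bounds are normalizations. No smoothness of $G_m$ in $m$ is assumed, and the amplitudes may be correlated.

Let $I=\{0,\dots,M-1\}$. A design consists of a set $\Omega_0\subset I$ of size $N$ and a list $\mathcal H$ of shifts in $I$. The matrix $\bm\Pi_h$ selects the rows in $\Omega_0+h$. Only the rows in the union $\Omega$ of these sets over $h\in\mathcal H\cup\{0\}$ are observed. We denote the average over $\mathcal H$ by $\avg_h$. The estimator has four steps.
\begin{enumerate}
\item Let $\widehat{\bm V}$ contain the $S$ leading right singular vectors of $\bm\Pi_0\widehat{\bm Y}$. Put $\widehat{\bm B}=\widehat{\bm Y}\widehat{\bm V}/\sqrt L$.
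\item For each $h\in\mathcal H$, let $\widehat{\bm\Psi}_h$ minimize
$\min_{\bm d\in\mathbb C^N}\fro{\bm\Pi_0\widehat{\bm B}\bm\Psi-\diag(\bm d)\bm\Pi_h\widehat{\bm B}}$
subject to $\fro{\bm\Psi}=\sqrt S$.
\item Draw independent standard complex Gaussians $\xi_h$. Let $\bm W$ be an eigenvector matrix of $\sum_h\xi_h\widehat{\bm\Psi}_h$, and put $\zeta_{k,h}=(\bm W^{-1}\widehat{\bm\Psi}_h\bm W)_{k,k}$.
\item Let $\widehat\tau_k$ minimize $\avg_h|\zeta_{k,h}-e^{-\jj ht}\zeta_{1,h}|^2$ over $|t|\le\pi$.
\end{enumerate}
In Step~2 one eliminates $\bm d$ row by row, which leaves a Hermitian eigenvalue problem of size $S^2$. Step~4 minimizes a trigonometric polynomial in one variable. The only model parameter used is $S$. For white noise of known variance $\sigma^2$ we also consider
\begin{itemize}
\item[1$'$)] Let $\widehat{\bm B}\widehat{\bm B}^\HH$, where $\widehat{\bm B}$ has $S$ columns, be obtained from $(\widehat{\bm Y}\widehat{\bm Y}^\HH-(L-S)\sigma^2\bm I)/L$ by keeping the positive parts of its $S$ largest eigenvalues.
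\end{itemize}

Step~2 is stable if the only diagonal matrices that nearly preserve the column space of $\bm\Pi_0\bm\Phi$ are nearly scalar. To quantify this, put
\[
r(\bm\Psi)=N^{-1/2}\min_{\bm d}\fro{\bm\Pi_0\bm\Phi\bm\Psi-\diag(\bm d)\bm\Pi_0\bm\Phi}.
\]
We call $\bm\Pi_0\bm\Phi$ \emph{$(K_1,K_2)$-rigid} if for each $\bm\Psi\in\mathbb C^{S\times S}$ there is $z\in\mathbb C$ with
\[
\max_k|\Psi_{kk}-z|\le K_1r(\bm\Psi),\qquad\fro{\bm\Psi-z\bm I}\le K_2r(\bm\Psi).
\]
We also need the shifts to distinguish locations:
\begin{equation}\label{eq:shifts}
\avg_h|1-e^{\jj ht}|^2\ge c_0\min(1,M^2t^2),\qquad|t|\le\pi.
\end{equation}
Here $c_0$ is the absolute constant from Lemma~\ref{lem:shifts}.

\begin{proposition}\label{prop:pert}
Assume (A1), \eqref{eq:shifts} and $\tau_S-\tau_1\le\pi-1/M$. Let $\bm\Pi_0\bm\Phi$ be $(K_1,K_2)$-rigid. Suppose that
\begin{equation}\label{eq:input}
\widehat{\bm B}=\bm G\bm\Phi\bm A+\bm E,\qquad\tfrac12\le\sigma_S(\bm A)\le\norm{\bm A}\le2\kappa,\qquad\max_{h\in\mathcal H\cup\{0\}}\fro{\bm\Pi_h\bm E}\le\epsilon\sqrt N,
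\end{equation}
and that $SK_2\epsilon\le c\delta$. Then, with probability at least $0.9$ over the $\xi_h$, Steps 2--4 give
\[
M\,\md(\mathcal T,\widehat{\mathcal T})\lesssim K_1\epsilon+S^2K_2^2\epsilon^2/\delta .
\]
\end{proposition}

The bound vanishes with $\epsilon$, and the shape enters only through $\rho$. The next two sections determine the rigidity constants.

\section{The resolution limit with the full array}
\label{sec:full}
Put $t_k=M\tau_k$, so that the Rayleigh length is of order one. We use the following model of separated clusters, in which $\gamma\ge1$ and $\beta=\beta(\lambda,\gamma)\ge1$ is a sufficiently large constant.
\begin{itemize}
\item[(A3)] The indices split into consecutive clusters $\mathcal C_a$ of sizes $\lambda_a\le\lambda$. We have $|t_k-t_l|\le\gamma$ within a cluster, $|t_k-t_l|\ge\beta$ between clusters, and $t_S-t_1\le\pi M-\beta$.
\end{itemize}
Let $\delta_a$ be the minimum of $1$ and the gaps between the $t_k$ in $\mathcal C_a$, so that $\delta=\min_a\delta_a$. We call the configuration \emph{quasi-uniform} if each $\mathcal C_a$ has diameter at most $\gamma\delta_a$. Different clusters may have different scales.

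For $k\in\mathcal C_a$ define the polynomials
\[
P_a(t)=\prod_{l\in\mathcal C_a}(t-t_l),\qquad p_k(s)=\frac{P_a(t_k+s)}s,\qquad q_k(s)=\frac{p_k(s)-p_k(0)}{s\,p_k(0)}.
\]
Let $\mathcal B$ be the set of linear functionals $\mu$ on real polynomials such that
\[
|\mu(s^ip_k)|\le1\qquad\text{for }1\le k\le S,\quad0\le i\le\lambda .
\]
Define
\begin{equation}\label{eq:K}
\KK_0=\max_k\frac1{|p_k(0)|},\qquad\KK=\KK_0\vee\max_k\sup_{\mu\in\mathcal B}\mu(q_k).
\end{equation}
Each supremum is a linear program in the $2\lambda$ numbers $\mu(1),\dots,\mu(s^{2\lambda-1})$. The quantity $\KK_0$ is the usual amplification factor for a known shape, and $c\le\KK_0\le\delta^{1-\lambda}$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and let $\Omega_0=\mathcal H=I$. Consider either of the following cases.
\begin{itemize}
\item[(a)] The noise is arbitrary with $\fro{\bm\Pi_h\bm Z}\le\epsilon\sqrt{NL}$ for all $h\in\mathcal H\cup\{0\}$.
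\item[(b)] The entries of $\bm Z$ are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$, Step~1$'$ is used, and
$\epsilon=\sigma\sqrt{S|\Omega|/(NL)}\,\big(1\vee\sigma\KK_0/\sqrt N\big)$.
\end{itemize}
Suppose that $\epsilon\le cS^{-3}\delta^{4\lambda-3}$, or that the configuration is quasi-uniform and $\epsilon\le cS^{-3}\delta/\KK$. Then
\[
\md(\mathcal T,\widehat{\mathcal T})\lesssim\KK\epsilon/M
\]
with probability at least $0.9$ in case (a) and at least $0.9-e^{-|\Omega|}$ in case (b).
\end{theorem}

The converse holds at every instance.

\begin{theorem}\label{thm:lower}
Let $(\bm G,\mathcal T,\bm X)$ satisfy (A1)--(A3). For all sufficiently small $\epsilon$ there is a triple $(\bm G',\mathcal T',\bm X')$, with noise-free data $\bm Y'$, such that every row of $\bm Y-\bm Y'$ has norm at most $\epsilon\sqrt{L/2}$ and
\[
\md(\mathcal T,\mathcal T')\gtrsim\frac{\KK\epsilon}{\sqrt S\,M}.
\]
Moreover $|G'_m/G_m-1|\le0.1$, $|t'_k-t_k|\le0.1\,\delta$, and $\bm X'=(\bm I+\bm R)\bm X$ with $\norm{\bm R}\le0.1$. For quasi-uniform configurations this holds for all $\epsilon\le c\delta/\KK$.
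\end{theorem}

Thus $\KK/\KK_0$ is the cost of not knowing the shape. For quasi-uniform configurations and fixed $S$, both theorems apply until the error reaches a constant fraction of $\delta/M$.

\begin{theorem}\label{thm:eval}
Assume (A3).
\begin{itemize}
\item[(i)] If some cluster consists of a single pulse, then $\KK\asymp\KK_0$.
\item[(ii)] If the configuration is quasi-uniform and $b_j=\min_a\delta_a^{-(\lambda_a-j)_+}$, then
\[
\KK\asymp\max_a\Big(\delta_a^{1-\lambda_a}\vee\max_{1\le j<\lambda_a}b_j\delta_a^{-j}\Big).
\]
\item[(iii)] The single cluster $(t_k)=(0,\delta,2\delta,3\delta,\delta^{3/4})$ has $\KK\gtrsim\delta^{-21/4}$ as $\delta\to0$.
\end{itemize}
\end{theorem}

For example, two distant pairs with gaps $\delta_1\le\delta_2$ have $\KK\asymp1/(\delta_1\delta_2)$, while the tighter pair alone has $\KK\asymp1/\delta_1^2$. The wider pair calibrates the tighter one. Five equispaced pulses have $\KK\asymp\delta^{-5}$. By (iii), moving the fifth pulse \emph{away} makes the problem harder, although it lowers $\KK_0$.

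The minimax risk over a class of triples is the infimum, over all estimators, of the largest value of $\md(\mathcal T,\widehat{\mathcal T})$ over the class and over $\fro{\bm Z}\le\epsilon\sqrt{ML}$.

\begin{corollary}\label{cor:minimax}
Fix cluster sizes $\lambda_a$ with sum $S$ and maximum $\lambda\ge2$. Let $\rho,\kappa\ge2$, $\gamma\ge3\lambda$, $M\ge CS$, $L\ge S$ and $0<\delta_0\le1$. Consider all triples with these sizes that satisfy (A1)--(A3) and have $\delta_0\le|t_k-t_l|\le\gamma\delta_0$ for distinct $k,l$ in a cluster. Put
\[
\chi=\begin{cases}\lambda&\text{if all }\lambda_a\text{ are equal},\\ \lambda-1&\text{otherwise}.\end{cases}
\]
For $\epsilon\le cS^{-3}\delta_0^{\chi+1}$, the minimax risk lies between $cS^{-1/2}\epsilon\delta_0^{-\chi}/M$ and $C\epsilon\delta_0^{-\chi}/M$.
\end{corollary}

Theorem~\ref{thm:lower} also applies to Gaussian noise. With $\epsilon=\sigma/\sqrt{ML}$, the two data distributions have Kullback--Leibler divergence at most one, so they cannot be reliably distinguished. For fixed $S$ and $M$, and $\sigma\KK_0\le\sqrt M$, the rate $\sigma\KK/\sqrt L$ in Theorem~\ref{thm:upper}(b) is therefore optimal.

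\section{Self-calibrating ESPRIT with random sub-arrays}
\label{sec:random}
In array processing each row of $\widehat{\bm Y}$ costs a sensor. The random doublets of \cite{KL} reduce this cost, but they need nearly equal gains within each doublet and separated sources. Using logarithmically many shifts of a random sub-array removes both requirements.

\begin{theorem}\label{thm:random}
Fix $\mathcal T$ satisfying (A3) and $p\in(0,1/2)$. Let $\Omega_0$ be a uniformly random $N$-element subset of $I$, and let $\mathcal H$ consist of $J$ independent uniform elements of $I$, where
\[
N\ge CS\ln(S/p),\qquad J\ge C\ln(M/p).
\]
With probability at least $1-p$ over the design, the conclusion of Theorem~\ref{thm:upper} holds for this design, for all $\bm G$ and $\bm X$ satisfying (A1) and (A2), under the same conditions on the noise.
\end{theorem}

The design has at most $N(J+1)$ sensors, a number that does not depend on $\delta$. Suppose that every row of $\bm Z$ has norm at most $\epsilon\sqrt L$. Theorem~\ref{thm:lower} then shows that using all $2M-1$ sensors could improve the error by at most a factor $O(\sqrt S)$.

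\section{The resolution limit with few snapshots}
\label{sec:few}
When snapshots are expensive, as in the electromyography application of \cite{KL}, one may have $L<S$. Then (A2) fails. We consider one cluster $\tau_k=\tau_0+\delta z_k/M$ with real amplitudes, where $\delta$ now denotes a scale parameter. After removing the shift and scale ambiguities, the parameter set is
\[
\Theta=\Big\{(\bm z,\bm X)\in\mathbb R^S\times\mathbb R^{S\times L}:\ z_1<\dots<z_S,\ \sum_kz_k=0,\ \sum_kx_{k,1}=1\Big\}.
\]

\begin{theorem}\label{thm:few}
Let $2\le L\le S$ and $n=S-1+\lceil2(S-1)/(L-1)\rceil$. Every $\theta^0\in\Theta$ outside a proper algebraic subset has a neighborhood $\mathcal N$ and constants $c,C$, all depending only on $\theta^0$, with the following property. For $M>n$, $\delta\le c$ and $\epsilon\le c\delta^n$, the minimax risk over $(\bm z,\bm X)\in\mathcal N$ and all $\bm G$ with $1\le|G_m|\le2$ lies between $c\epsilon\delta^{1-n}/M$ and $C\epsilon\delta^{1-n}/M$.
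\end{theorem}

For $L=S$ we recover $n=S+1$. Two snapshots give $n=3S-3$. Three give $n=2S-2$, which is already below the exponent $2S-1$ for one snapshot with a known shape.

\section{Conclusion and Discussions}
\label{sec:concl}
The linear program \eqref{eq:K} governs super-resolution with an unknown pulse shape, and a linear-algebraic estimator attains its value on full and sparse arrays. The lower bound explains the loss. A slight change of the shape acts on all cluster polynomials $P_a$ through one common differential operator, and the data detect this change only through a small remainder.

The results have the following limits. The upper and lower bounds differ by $\sqrt S$, and by further factors including $\sqrt M$ under Gaussian noise. We have not tracked the dependence on $\rho,\kappa,\lambda,\gamma$. For clusters that are not quasi-uniform we identify the amplification of small noise, but not the critical noise level or the worst configuration for given $\delta$. The upper bound in Theorem~\ref{thm:few} is local in $(\bm z,\bm X)$ and comes without an efficient algorithm.

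\appendix
\subsection{Proof of Proposition~\ref{prop:pert}}
We may assume $K_1\le K_2$. Let $\bm D=\diag(e^{-\jj\tau_k})$. Let $\bm b_m$ and $\widehat{\bm b}_m$ be the rows of $\bm G\bm\Phi\bm A$ and $\widehat{\bm B}$.

\emph{Analysis of Step 2.} The objective, divided by $\sqrt N$, is
\[
\widehat Q_h(\bm\Psi)=\Big(\frac1N\sum_{m\in\Omega_0}\mathrm{dist}(\widehat{\bm b}_m\bm\Psi,\mathbb C\widehat{\bm b}_{m+h})^2\Big)^{1/2}.
\]
Define $Q_h$ in the same way from the $\bm b_m$. The orthogonal projections onto $\mathbb C\bm b$ and $\mathbb C\widehat{\bm b}$ differ in norm by at most $\norm{\bm b-\widehat{\bm b}}/\norm{\bm b}$, even if $\widehat{\bm b}=\bm0$. Since $\norm{\bm b_m}\le4\rho\kappa\norm{\bm b_{m+h}}$, we get
\[
|\widehat Q_h(\bm\Psi)-Q_h(\bm\Psi)|\lesssim\epsilon\norm{\bm\Psi}.
\]
The matrix $\bm A^{-1}\bm D^h\bm A$ is a zero of $Q_h$. It has spectral norm at most $4\kappa$, and Frobenius norm at least $\sqrt S$ because its eigenvalues are unimodular. Rescaling it shows that $\widehat Q_h(\widehat{\bm\Psi}_h)\lesssim\epsilon$. As $\norm{\widehat{\bm\Psi}_h}\ge1$, the matrix $\bm\Gamma_h=\bm A\widehat{\bm\Psi}_h\bm A^{-1}$ satisfies
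\[
r(\bm\Gamma_h\bm D^{-h})\le2Q_h(\widehat{\bm\Psi}_h)\lesssim\epsilon\norm{\bm\Gamma_h}.
\]
The first inequality uses $|G_m|\ge1$ and $\sigma_S(\bm A)\ge1/2$, and absorbs $G_{m+h}/G_m$ into $\bm d$.

By rigidity, $\bm\Gamma_h=z_h\bm D^h+\bm F_h$ with $\fro{\bm F_h}\le CK_2\epsilon\norm{\bm\Gamma_h}\le\norm{\bm\Gamma_h}/3$. Hence $\norm{\bm F_h}\le|z_h|/2$, and all singular values of $\bm\Gamma_h$ are comparable to $|z_h|$. Since $\fro{\bm\Gamma_h}\asymp\sqrt S$, we conclude that
\begin{equation}\label{eq:F}
|z_h|\asymp1,\qquad\fro{\bm F_h}\le\eta:=CK_2\epsilon,\qquad|(\bm F_h)_{k,k}|\lesssim K_1\epsilon.
\end{equation}

\emph{Analysis of Step 3.} Write $|\mathcal H|^{-1/2}\sum_h\xi_h\bm\Gamma_h=\diag(\theta_k)+\bm F$, where $\bm F=|\mathcal H|^{-1/2}\sum_h\xi_h\bm F_h$. Then $\mathbb E\fro{\bm F}^2\le\eta^2$. For $k\ne l$, the difference $\theta_k-\theta_l$ is complex Gaussian with variance
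\[
s_{kl}^2=\avg_h|z_h|^2|e^{-\jj h\tau_k}-e^{-\jj h\tau_l}|^2\gtrsim\delta^2.
\]
A standard complex Gaussian has modulus below $x$ with probability at most $x^2$. So, with probability at least $1-1/25-1/18>0.9$,
\[
\norm{\bm F}\le5\eta\qquad\text{and}\qquad|\theta_k-\theta_l|\ge s_{kl}/(3S)>20\eta\quad\text{for all }k\ne l.
\]
On this event, the Bauer--Fike theorem and continuity give exactly one eigenvalue $\widehat\theta_k$ within $5\eta$ of each $\theta_k$. We label the eigenvectors accordingly, and call the reference index of Step~4 $k_0$.

A unit right eigenvector $\bm w$ for $\widehat\theta_k$ satisfies $\sum_l|\theta_l-\widehat\theta_k|^2|w_l|^2\le25\eta^2$. Therefore $\sum_{l\ne k}s_{kl}^2|w_l|^2\lesssim S^2\eta^2$. As $S\eta/\delta$ is small, we can rescale by a bounded factor to get $\bm w=\bm e_k+\bm w'$ with $w'_k=0$ and $\norm{\bm w'}\lesssim S\eta/\delta$. The same holds for the left eigenvector $\bm y=\bm e_k+\bm y'$. Now $\zeta_{k,h}=\bm y^\HH\bm\Gamma_h\bm w/\bm y^\HH\bm w$, so
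\[
\zeta_{k,h}-z_he^{-\jj h\tau_k}=\frac{z_h(\bm y')^\HH(\bm D^h-e^{-\jj h\tau_k}\bm I)\bm w'+\bm y^\HH\bm F_h\bm w}{1+(\bm y')^\HH\bm w'}.
\]
The first term of the numerator has root mean square over $h$ at most $\norm{\bm y'}(\sum_{l\ne k}s_{kl}^2|w_l|^2)^{1/2}\lesssim S^2\eta^2/\delta$. The second is $(\bm F_h)_{k,k}+O(S\eta^2/\delta)$. By \eqref{eq:F}, the left side has root mean square at most $\eta':=C(K_1\epsilon+S^2\eta^2/\delta)$.

\emph{Analysis of Step 4.} At $t=\tau_k-\tau_{k_0}$ the square root of the objective is at most $2\eta'$. Hence
\[
\avg_h|z_h|^2\,|e^{-\jj h(\tau_k-\tau_{k_0})}-e^{-\jj h\widehat\tau_k}|^2\le(4\eta')^2.
\]
Since $\eta'$ is small, \eqref{eq:shifts} shows that $\widehat\tau_k$ is within $C\eta'/M<1/M$ of $\tau_k-\tau_{k_0}$ modulo $2\pi$. No wrap-around occurs because $|\tau_k-\tau_{k_0}|\le\pi-1/M$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eval}}
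We prove this theorem first because the others use it. Let $\ell_l$, $l\in\mathcal C_a$, be the Lagrange polynomials for the nodes of $\mathcal C_a$. For $k\in\mathcal C_a$ we have $\ell_k(t_k+s)=p_k(s)/p_k(0)$, and so
\begin{equation}\label{eq:taylor}
p_k(s)=\sum_{j=1}^{\lambda_a}\frac{P_a^{(j)}(t_k)}{j!}s^{j-1},\qquad q_k(s)=\sum_{j=1}^{\lambda_a-1}\frac{\ell_k^{(j)}(t_k)}{j!}s^{j-1}.
\end{equation}
A quasi-uniform cluster rescaled by $1/\delta_a$ has gaps at least $1$ and diameter at most $\gamma$. Therefore, for $k,l$ in such a cluster,
\begin{equation}\label{eq:scale}
|p_k(0)|\asymp\delta_a^{\lambda_a-1},\qquad|P_a^{(j)}(t_k)|\lesssim\delta_a^{(\lambda_a-j)_+},\qquad|\ell_l^{(j)}(t_k)|\lesssim\delta_a^{-j}.
\end{equation}

\begin{lemma}\label{lem:moments}
For $\mu\in\mathcal B$ and $1\le j\le\lambda$ we have $|\mu(s^{j-1})|\lesssim\delta^{1-\lambda}$. In the quasi-uniform case $|\mu(s^{j-1})|\lesssim b_j$.
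\end{lemma}
\begin{IEEEproof}
Fix a cluster, translate one of its nodes to the origin, and let $0\le i\le\lambda$. The polynomial
\[
F_i(t)=\sum_{j=1}^{\lambda_a}\mu(s^{i+j-1})P_a^{(j)}(t)/j!
\]
has degree below $\lambda_a$, and $|F_i(t_k)|=|\mu(s^ip_k)|\le1$ on the cluster. By Lagrange interpolation its coefficients are $O(\delta^{1-\lambda})$. The polynomials $P_a^{(j)}/j!$ form a triangular basis with bounded coefficients and leading coefficients at least $1$. Hence $|\mu(s^{i+j-1})|\lesssim\delta^{1-\lambda}$ for $1\le j\le\lambda_a$. In the quasi-uniform case, the same argument in the variable $t/\delta_a$ gives $\delta_a^{\lambda_a-j}|\mu(s^{i+j-1})|\lesssim1$. Use these bounds with $i=0$ or with $j=\lambda_a$, and minimize over the clusters.
\end{IEEEproof}

(i) A singleton has $p_k=1$, so $|\mu(s^i)|\le1$ for $i\le\lambda$. The coefficients of every $q_l$ are $O(\KK_0)$.

(ii) The upper bound follows from Lemma~\ref{lem:moments}, \eqref{eq:taylor} and \eqref{eq:scale}. For the lower bound, fix $a$ and $1\le j<\lambda_a$. Let $\mu(f)$ be $\pm cb_j$ times the coefficient of $s^{j-1}$ in $f$. By \eqref{eq:taylor}, \eqref{eq:scale} and the definition of $b_j$, we have $\mu\in\mathcal B$. Moreover
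\[
|\mu(q_k)|=\frac{cb_j|P_a^{(j+1)}(t_k)|}{(j+1)!\,|p_k(0)|},\qquad k\in\mathcal C_a.
\]
The polynomial $P_a^{(j+1)}$ has degree $\lambda_a-j-1$ and leading coefficient at least $1$. Lagrange interpolation in the variable $t/\delta_a$ shows that its modulus is at least $c\delta_a^{\lambda_a-j-1}$ at some node. Thus $\KK\gtrsim b_j\delta_a^{-j}$.

(iii) Put $R=\delta^{3/4}$ and let $P$ be the cluster polynomial. Define $\mu$ by $\mu(s^i)=0$ for $i\ge5$ and
\[
\sum_{j=1}^5\mu(s^{j-1})P^{(j)}(t)/j!=P(t)/t.
\]
Since $P(Rt)/R^5\to t^5-t^4$, solving this triangular system gives
\[
\big(R^{-i}\mu(s^i)\big)_{i=0}^4\ \longrightarrow\ \Big(\frac15,-\frac1{50},-\frac3{250},-\frac6{625},-\frac6{625}\Big).
\]
By \eqref{eq:taylor}, $\mu(p_k)=0$ for $k\ge2$, and $\mu(p_1)=p_1(0)=6R\delta^3=6R^5$. For $i\ge1$, scaling gives $\mu(s^ip_k)=O(R^{4+i})$. So $cR^{-5}\mu\in\mathcal B$. Finally, $p_1(0)\mu(q_1)/R^3\to-\frac6{625}+\frac3{250}=\frac3{1250}$. Hence $\KK\gtrsim R^{-7}=\delta^{-21/4}$. \hfill$\square$

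\subsection{Proof of Theorem~\ref{thm:upper}}
For a finite set $U$ of integers, write $\norm f_U^2=|U|^{-1}\sum_{m\in U}|f(m)|^2$. Let $\mathcal E$ be the set of functions $f(x)=\sum_{i=1}^{2\lambda}c_ie^{-\jj s_ix}$ with $s_i\in[-\gamma,\gamma]$. Put $|f|_*=\max_{j<2\lambda}|f^{(j)}(0)|$. Each $f\in\mathcal E$ solves a monic linear differential equation of order $2\lambda$ with bounded constant coefficients. Hence its derivatives of order at most $2\lambda$ are $O(|f|_*)$ on $[-1,2]$. In particular,
\begin{equation}\label{eq:test}
\Big|\sum_ic_iq(s_i)\Big|\lesssim|f|_*\quad\text{for every polynomial $q$ of degree at most $2\lambda$ with coefficients $O(1)$.}
\end{equation}

\begin{lemma}\label{lem:ingham}
Let $\beta$ be large and $M\ge\beta/\pi$. Let the real centers $\omega_b$ be $\beta$-separated modulo $2\pi M$, and let $f_b\in\mathcal E$. Then $f(m)=\sum_be^{-\jj\omega_bm/M}f_b(m/M)$ satisfies $\norm f_I^2\asymp\sum_b|f_b|_*^2$.
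\end{lemma}
\begin{IEEEproof}
Let $w(x)$ be either $x^2(1-x)^2$ on $[0,1]$ or $(x+1)^2(2-x)^2$ on $[-1,2]$, extended by zero. These weights lie below and above the indicator of $[0,1)$. So it suffices to prove the claim for $M^{-1}\sum_{m\in\mathbb Z}w(m/M)|f(m)|^2$.

The solutions of the above differential equations with $|f_b|_*=1$ lie in a compact subset of $C[-1,2]$ that consists of nonzero entire functions. Thus $\int w|f_b|^2\asymp|f_b|_*^2$. The diagonal terms are Riemann sums for these integrals, with error $O(|f_b|_*^2/M)$.

For $b\ne b'$, the function $wf_b\overline{f_{b'}}$ has a derivative with Lipschitz constant $O(|f_b|_*|f_{b'}|_*)$. Two summations by parts bound the corresponding cross term by
\[
C|f_b|_*|f_{b'}|_*\,\mathrm{dist}(\omega_b-\omega_{b'},2\pi M\mathbb Z)^{-2}.
\]
These terms sum to at most $C\beta^{-2}\sum_b|f_b|_*^2$. For large $\beta$ the diagonal terms dominate.
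\end{IEEEproof}

Let $\phi_k(m)=e^{-\jj m\tau_k}$. Let $\mathcal V$ be the span of all $\phi_k$, and $\mathcal V_1$ the span of those in the first cluster $\mathcal C_1$. Define
\[
\mathcal W_0=\overline{\phi_1}\mathcal V+\overline{\phi_S}\mathcal V,\qquad\mathcal W_k=\mathcal V+\phi_k\overline{\phi_1}\mathcal V_1\quad(1\le k\le S).
\]
Lemma~\ref{lem:ingham} applies to each of these spaces. In $\mathcal W_k$, take one node of each cluster as its center, choosing $t_k$ for the cluster of $k$. The additional frequencies join that cluster. In $\mathcal W_0$, the first cluster of $\overline{\phi_1}\mathcal V$ and the last cluster of $\overline{\phi_S}\mathcal V$ share the center $0$. By (A3), the other clusters of $\overline{\phi_1}\mathcal V$ lie in $[\beta,\pi M-\beta]$, and those of $\overline{\phi_S}\mathcal V$ lie in $[-\pi M+\beta,-\beta]$.

\begin{lemma}\label{lem:rigid}
Assume (A3) and
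\begin{equation}\label{eq:embed}
\tfrac12\norm f_I^2\le\norm f_{\Omega_0}^2\le2\norm f_I^2\qquad\text{for all }f\in\mathcal W_0\cup\dots\cup\mathcal W_S.
\end{equation}
Then $\sigma_S(\bm\Pi_0\bm\Phi)\gtrsim\sqrt N/\KK_0$, and $\bm\Pi_0\bm\Phi$ is $(C\KK,C\sqrt S\delta^{2-2\lambda})$-rigid. In the quasi-uniform case it is $(C\KK,C\sqrt S\KK)$-rigid.
\end{lemma}
\begin{IEEEproof}
Expanded about any node of its cluster, $\ell_l$ has coefficients $O(\KK_0)$. If $f_b$ is the component of $\sum_lc_l\phi_l$ on $\mathcal C_b$, then \eqref{eq:test} gives
\begin{equation}\label{eq:coef}
|c_l|\lesssim\KK_0|f_b|_*,\qquad l\in\mathcal C_b.
\end{equation}
With Lemma~\ref{lem:ingham} and \eqref{eq:embed}, this proves the first claim.

Fix $\bm\Psi$. Put $r=r(\bm\Psi)$ and $v_k=\sum_l\Psi_{lk}\phi_l$. There is a function $d$ on $\Omega_0$ with $\norm{d\phi_k-v_k}_{\Omega_0}\le r$ for all $k$. We first use the two extreme pulses to replace $d$ by a low-frequency function. Eliminating $d$ between $k=1$ and $k=S$, and using \eqref{eq:embed}, gives
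\[
\norm{\overline{\phi_1}v_1-\overline{\phi_S}v_S}_I\lesssim r.
\]
Let $d_0=\overline{\phi_1}\sum_{l\in\mathcal C_1}\Psi_{l1}\phi_l$. The components of $\overline{\phi_1}v_1-\overline{\phi_S}v_S$ with positive center add up to $\overline{\phi_1}v_1-d_0$. Lemma~\ref{lem:ingham} and \eqref{eq:embed} therefore give $\norm{\overline{\phi_1}v_1-d_0}_{\Omega_0}\lesssim r$, and so $\norm{d-d_0}_{\Omega_0}\lesssim r$. Since $d_0\phi_k-v_k\in\mathcal W_k$, it follows that
\[
\norm{d_0\phi_k-v_k}_I\lesssim r\qquad\text{for every }k.
\]

Define $\nu(q)=\sum_{l\in\mathcal C_1}\Psi_{l1}q(t_l-t_1)$, and let $k\in\mathcal C_a$. Apply Lemma~\ref{lem:ingham} to $d_0\phi_k-v_k$, followed by \eqref{eq:coef} and \eqref{eq:test}. For $q$ as in \eqref{eq:test} we obtain
\begin{equation}\label{eq:blocks}
\sum_{l\notin\mathcal C_a}|\Psi_{lk}|^2\lesssim\KK_0^2r^2,\qquad\Big|\nu(q)-\sum_{l\in\mathcal C_a}\Psi_{lk}q(t_l-t_k)\Big|\lesssim r.
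\end{equation}
For $0\le i\le\lambda$, the polynomial $s^{i+1}p_k$ vanishes at every $t_l-t_k$ with $l\in\mathcal C_a$. Hence the real and imaginary parts of the functional $\mu(f)=\nu(sf)$ belong to $Cr\mathcal B$. Taking $q(s)=\ell_l(t_k+s)/\KK_0$ in \eqref{eq:blocks} gives
\[
\Psi_{lk}=\nu(1)\mathbf 1_{l=k}+\sum_{j=1}^{\lambda_a-1}\mu(s^{j-1})\frac{\ell_l^{(j)}(t_k)}{j!}+O(\KK_0r),\qquad k,l\in\mathcal C_a.
\]
For $l=k$ the sum equals $\mu(q_k)=O(\KK r)$. For all $l$ it is $O(\delta^{2-2\lambda}r)$ by Lemma~\ref{lem:moments}. In the quasi-uniform case it is $O(\KK r)$ by Lemma~\ref{lem:moments}, \eqref{eq:scale} and Theorem~\ref{thm:eval}(ii). Together with \eqref{eq:blocks}, this bounds the norm of each column of $\bm\Psi-\nu(1)\bm I$. The claims follow with $z=\nu(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:shifts}
There is an absolute constant $c_0>0$ such that \eqref{eq:shifts} holds for $\mathcal H=I$ and $M\ge2$. It also holds with probability at least $1-p/2$ for the random list in Theorem~\ref{thm:random}.
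\end{lemma}
\begin{IEEEproof}
For $1/M\le|t|\le\pi$, the average over $I$ is at least $2-2|\sin(Mt/2)/(M\sin(t/2))|\ge c_1$, where $c_1>0$ is absolute. Each function $|1-e^{\jj ht}|^2$ is bounded by $4$ and is $2M$-Lipschitz. Hoeffding's inequality on a net of $O(M)$ points shows that the random average is at least $c_1/2$ on this range, with the stated probability. For $|t|<1/M$ use $|1-e^{\jj ht}|\ge\frac2\pi M|t|\,|1-e^{\jj h/M}|$. Take $c_0=c_1/8$.
\end{IEEEproof}

The full array satisfies \eqref{eq:shifts} and \eqref{eq:embed}. The rest of the proof uses no other property of the design. By Lemma~\ref{lem:rigid}, either hypothesis on $\epsilon$ gives
\[
\KK_0\epsilon\le c,\qquad SK_2\epsilon\le c\delta,\qquad S^2K_2^2\epsilon^2/\delta\lesssim\KK\epsilon.
\]
So the theorem follows from Proposition~\ref{prop:pert} once we verify \eqref{eq:input} with $C\epsilon$ in place of $\epsilon$. Let $\bm V$ be an orthonormal basis of the column space of $\bm X^\HH$, and put $\varsigma=\sigma_S(\bm\Pi_0\bm\Phi)\gtrsim\sqrt N/\KK_0$.

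\emph{Case (a).} Weyl's inequality gives $\norm{\bm\Pi_0\bm Y(\bm I-\widehat{\bm V}\widehat{\bm V}^\HH)}\le2\norm{\bm\Pi_0\bm Z}$. Hence
\[
\norm{\bm V^\HH(\bm I-\widehat{\bm V}\widehat{\bm V}^\HH)}\le2\epsilon\sqrt N/\varsigma\le1/2,
\]
and so $\sigma_S(\bm V^\HH\widehat{\bm V})\ge1/2$. Take $\bm A=\bm X\widehat{\bm V}/\sqrt L$ and $\bm E=\bm Z\widehat{\bm V}/\sqrt L$.

\emph{Case (b).} Restrict all matrices to the rows in $\Omega$. Put $\bm B_1=\widehat{\bm Y}\bm V/\sqrt L$ and $u=\sigma\sqrt{|\Omega|/L}$. The matrix truncated in Step~1$'$ equals $\bm B_1\bm B_1^\HH+\bm U$, where
\[
\bm U=\big(\bm Z(\bm I-\bm V\bm V^\HH)\bm Z^\HH-(L-S)\sigma^2\bm I\big)/L.
\]
The standard norm and covariance bounds for Gaussian matrices \cite[Theorems~4.4.5 and 4.6.1]{Ver} give $\norm{\bm Z\bm V}/\sqrt L\lesssim u$ and $\norm{\bm U}\lesssim\sigma u+u^2$, with probability at least $1-e^{-|\Omega|}$. The condition $\KK_0\epsilon\le c$ makes $u(1+\sigma/\varsigma)/\varsigma$ small, and hence also $\norm{\bm U}/\varsigma^2$.

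Write $\widehat{\bm B}\widehat{\bm B}^\HH=\bm B_1\bm B_1^\HH+\bm U'$. By Weyl's inequality, $\norm{\bm U'}\le2\norm{\bm U}$ and $\sigma_S(\widehat{\bm B})\ge\varsigma/2$. Let $\widehat{\bm B}^\dagger$ be the pseudoinverse and $\bm O=\bm B_1^\HH(\widehat{\bm B}^\dagger)^\HH$. Then
\[
\widehat{\bm B}=\bm B_1\bm O+\bm U'(\widehat{\bm B}^\dagger)^\HH,\qquad\bm O^\HH\bm O=\bm I-\widehat{\bm B}^\dagger\bm U'(\widehat{\bm B}^\dagger)^\HH.
\]
So the singular values of $\bm O$ lie in $[1/2,2]$. Take $\bm A=\bm X\bm V\bm O/\sqrt L$. The remainder has $S$ columns and satisfies $\fro{\bm E}\lesssim\sqrt S\,u(1+\sigma/\varsigma)\lesssim\epsilon\sqrt N$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\alpha=c\epsilon/\sqrt S$ and $u_m=-\jj m/M$, so that $\phi_k(m)=e^{u_mt_k}$ and $|u_m|\le2$. We first derive an identity that trades a change of shape for a change of locations.

For each cluster let $Q_a$ be monic of degree $\lambda_a$, with distinct real roots $t'_l$ and Lagrange polynomials $\widetilde\ell_l$, $l\in\mathcal C_a$. Interpolation with remainder gives
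\[
e^{ut}=\sum_{l\in\mathcal C_a}\widetilde\ell_l(t)e^{ut'_l}+Q_a(t)H(t,u),
\]
where $H$ is the divided difference of $e^{u\,\cdot}$ at $t$ and the $t'_l$. For real $t$ and $u=u_m$, the Hermite--Genocchi integral formula gives $|\partial_t^iH|\le2^{\lambda+i}$. Let $v$ be entire. Apply $v(\partial_t)$ and evaluate at $t_k$, $k\in\mathcal C_a$. By the Leibniz rule, with all series converging absolutely,
\begin{equation}\label{eq:trade}
v(u_m)e^{u_mt_k}=\sum_{l\in\mathcal C_a}\big(v(\partial)\widetilde\ell_l\big)(t_k)\,e^{u_mt'_l}+e_{m,k},\qquad|e_{m,k}|\le2^\lambda\sum_{i\ge0}\frac{2^i}{i!}\big|\big(v^{(i)}(\partial)Q_a\big)(t_k)\big|.
\end{equation}
Set $G'_m=G_m/v(u_m)$. Let $\bm I+\bm R$ be the block diagonal matrix whose $(l,k)$ entry is $(v(\partial)\widetilde\ell_l)(t_k)$. Then $\bm Y-\bm Y'=\bm G'(e_{m,k})\bm X$. It therefore suffices to arrange the three closeness conditions of the theorem together with
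\begin{equation}\label{eq:goal}
\max_{m,k}|e_{m,k}|\lesssim\alpha,\qquad\max_k(t'_k-t_k)-\min_k(t'_k-t_k)\gtrsim\alpha\KK.
\end{equation}
Indeed, the order-preserving matching is optimal on the line, so the last difference equals $2M\md(\mathcal T,\mathcal T')$.

\emph{The case $\KK\le C\KK_0$.} Take $v=1$. Choose $k$ with $1/|p_k(0)|=\KK_0$, and move only $t_k$, by $\alpha\KK_0$. Then $|Q_a(t_k)|=\alpha$, and the $Q_a$ vanish at all other nodes of their clusters. This gives \eqref{eq:goal}. The closeness conditions hold as $\alpha\to0$. In the quasi-uniform case, \eqref{eq:scale} gives $\norm{\bm R}\lesssim\alpha\KK_0/\delta$, so they hold for $\epsilon\le c\delta/\KK$.

In the remaining cases we take $v=1+\alpha\psi$, where $\psi$ has real Taylor coefficients and $\psi(0)=\psi'(0)=0$. We define $Q_a$ by
\[
v(\partial)Q_a=P_a .
\]
This is possible because $v(\partial)$ is unipotent on polynomials of bounded degree. The term $i=0$ in \eqref{eq:trade} now vanishes. The two leading coefficients of $Q_a$ and $P_a$ agree, so the displacements $t'_k-t_k$ sum to zero. For the second part of \eqref{eq:goal} it is thus enough that one displacement has modulus at least $c\alpha\KK$.

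\emph{Quasi-uniform configurations.} By Theorem~\ref{thm:eval}(ii), we may assume $\KK\asymp b_j\delta_{a_0}^{-j}$ for some $a_0$ and $1\le j<\lambda_{a_0}$. Take $\psi(u)=b_ju^{j+1}$. Clusters with $\lambda_a\le j$ have $Q_a=P_a$ and a zero block of $\bm R$.

For the other clusters, rescale $t$ by $1/\delta_a$. The operator becomes $1+\alpha_a\partial^{j+1}$, where $\alpha_a=\alpha b_j\delta_a^{-j-1}\lesssim\alpha\KK/\delta$ is small. The coefficients of the rescaled monic polynomial change by $O(\alpha_a)$, and the one of degree $\lambda_a-j-1$ changes by at least $\alpha_a$. Its roots are bounded and $1$-separated. Sign changes show that they stay real and move by $O(\alpha_a)$. Some root moves by at least $c\alpha_a$, since the coefficients are Lipschitz functions of the roots. Undoing the scaling gives $\max_k|t'_k-t_k|\asymp\alpha\KK$. The same scaling gives $\norm{\bm R}\lesssim\alpha\KK/\delta$, and $|v(u_m)-1|\lesssim\alpha\KK$ is immediate. Finally,
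\[
|e_{m,k}|\lesssim\alpha b_j\max_{0\le i\le j}|Q_a^{(i)}(t_k)|\lesssim\alpha b_j\delta_a^{(\lambda_a-j)_+}\le\alpha.
\]

\emph{General configurations.} Choose $\mu\in\mathcal B$ and $k_*$ with $\mu(q_{k_*})\ge\KK/2$. Define $\widetilde\mu(f)=\mu(f\bmod p_1)$. Since $p_1$ is monic with bounded coefficients, the coefficients of $s^i\bmod p_1$ are at most $C^i$. If $f$ has bounded coefficients and degree at most $\lambda+\deg p_1$, division by $p_1$ shows that $\widetilde\mu(f)-\mu(f)=O(1)$. Apply this to $p_{k_*}(0)q_{k_*}$, and to $s^ip_k$ with $i<\deg p_1$. Reducing higher powers of $s$ modulo $p_1$, we get
\[
\widetilde\mu(q_{k_*})\ge\KK/2-C\KK_0\ge\KK/4,\qquad|\widetilde\mu(s^ip_k)|\le C^{i+1}\quad\text{for all }i\ge0\text{ and all }k.
\]
Here we used that $\KK/\KK_0$ is large. The function $\psi(u)=\sum_{i\ge2}\widetilde\mu(s^{i-2})u^i/i!$ is entire. By \eqref{eq:taylor},
\[
(\psi(\partial)P_a)(t_k)=P_a'(t_k)\widetilde\mu(q_k),\qquad(\psi^{(i)}(\partial)P_a)(t_k)=\widetilde\mu(s^{i-1}p_k)\quad(i\ge1).
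\]
Let $\alpha\to0$ with the configuration fixed. Then $Q_a=P_a-\alpha\psi(\partial)P_a+o(\alpha)$, so its roots are real and $t'_k-t_k=\alpha\widetilde\mu(q_k)+o(\alpha)$. By \eqref{eq:trade}, $|e_{m,k}|\le C\alpha+o(\alpha)$. Thus \eqref{eq:goal} and the closeness conditions hold for small $\alpha$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:minimax}}
All configurations in the class are quasi-uniform with $\delta_a\asymp\delta_0$ whenever $\lambda_a\ge2$. By Theorem~\ref{thm:eval}(ii), $\KK\asymp\delta_0^{-\max(\lambda-1,\min_a\lambda_a)}=\delta_0^{-\chi}$.

Suppose that two triples in the class are consistent with the same data. With probability at least $0.8$, the output in Theorem~\ref{thm:upper}(a) is within $C\epsilon\delta_0^{-\chi}/M$ of both location sets. So these sets are within twice that distance of each other. Returning any consistent triple proves the upper bound.

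For the lower bound, take $G_m=3/2$ and let all singular values of $\bm X$ equal $\frac32\sqrt L$. Use spacing $2\delta_0$ within clusters and gaps $\beta+1$ between them. The second triple in Theorem~\ref{thm:lower} then belongs to the class, and $\fro{\bm Y-\bm Y'}\le\epsilon\sqrt{ML}$. On the data $\bm Y$, every estimator errs by at least $\md(\mathcal T,\mathcal T')/2$ for one of the two triples. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:random}}
By Lemma~\ref{lem:shifts} and the proof of Theorem~\ref{thm:upper}, it suffices to show that \eqref{eq:embed} holds with probability at least $1-p/2$. Each $\mathcal W_k$ has dimension at most $2S$. By Lemma~\ref{lem:ingham}, its elements satisfy
\[
\max_{m\in I}|f(m)|^2\lesssim\Big(\sum_b|f_b|_*\Big)^2\lesssim S\norm f_I^2.
\]
Let $\bm a_m$ be the vector of values at $m$ of a $\norm\cdot_I$-orthonormal basis of $\mathcal W_k$. The matrices $\bm a_m\bm a_m^\HH$ have average $\bm I$ over $I$ and norms at most $CS$.

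We use the matrix Chernoff bound without replacement \cite[Theorem~2.2]{Tro}. For a finite family of positive semidefinite $d\times d$ matrices with average $\bm I$ and norms at most $B$, it states that the average of a random $N$-element subfamily has an eigenvalue outside $[1/2,2]$ with probability at most $2de^{-N/(8B)}$. A union bound over the $S+1$ spaces gives failure probability at most $4S(S+1)e^{-N/(CS)}\le p/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:few}}
For $\theta=(\bm z,\bm X)$ put $f_l(u)=\sum_kx_{k,l}e^{z_ku}$ and $\varphi_l=f_l/f_1$. After absorbing $e^{-\jj m\tau_0}$ into $G_m$, we have $Y_{m,l}=G_mf_l(u_m)$ with $u_m=-\jj\delta m/M$. Let $\mathcal J_i(\theta)$ list the Taylor coefficients of orders $0,\dots,i$ of $\varphi_2,\dots,\varphi_L$. Since $f_1(0)=1$, this is a real polynomial map.

\begin{lemma}\label{lem:jets}
Outside a proper algebraic subset of $\Theta$, the differential $d\mathcal J_n$ is injective, and $d\mathcal J_{n-1}$ has locally constant rank and a kernel vector with $\dot{\bm z}\ne\bm0$.
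\end{lemma}
\begin{IEEEproof}
Let $w=n-S+1\ge2$. By the definition of $w$, the target of $\mathcal J_{n-1}$ has dimension $(L-1)n<SL+S-2=\dim\Theta$. So $d\mathcal J_{n-1}$ always has a nonzero kernel. Its rank is maximal, and hence locally constant, outside a proper algebraic subset. It remains to prove that generically
\begin{itemize}
\item[(a)] $d\mathcal J_n$ is injective, and
\item[(b)] $d\mathcal J_{n-1}$ is injective on the directions with $\dot{\bm z}=\bm0$.
\end{itemize}

Write $\prod_k(s-z_k)=s^S+e_2s^{S-2}+\dots+e_S$. The $e_j$ and the values $f_l^{(i)}(0)$ with $i<S$, apart from $f_1(0)=1$, are polynomial local coordinates on $\Theta$. The equation $f_l^{(S)}=-\sum_je_jf_l^{(S-j)}$ makes $\mathcal J_i$ a polynomial in these coordinates, defined for all their values. So it suffices to verify each of (a) and (b) at one point of the coordinate space. We use points with all $e_j=0$, where the $f_l$ are polynomials of degree below $S$.

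A tangent vector lies in the kernel of $d\mathcal J_n$ exactly when $\dot f_l=\omega f_l$ modulo $u^{n+1}$ for all $l$, where $\omega=\dot f_1/f_1=\sum_{j\ge1}\omega_ju^j$. The vector is zero if $\dot e_j=\omega_j=0$ for $1\le j\le S$. Here we set $\dot e_j=0$ for $j=1$ and for $j>S$. Linearizing the differential equation gives $\dot f_l^{(S)}=-\sum_j\dot e_jf_l^{(S-j)}$. If $f_l=u^i$, comparing the coefficients of $u^{i+j}$ therefore yields
\begin{equation}\label{eq:cover}
\omega_j+\frac{i!}{(i+j)!}\dot e_j=0\qquad\text{for }S\le i+j\le n.
\end{equation}
Call $d=S-1-i$ the depth of $u^i$. Then \eqref{eq:cover} holds for $d<j\le d+w$, and we say that $d$ covers these $j$. The factor $i!/(i+j)!$ is strictly decreasing in $i$. So two distinct depths covering $j$ force $\omega_j=\dot e_j=0$. One depth suffices if $\dot e_j=0$ is already known.

To prove (a), consider the increasing sequence
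\[
(d_1,d_2,\dots)=(0,1,w,w+1,2w,2w+1,\dots).
\]
It covers $j=1$ once and every $j\ge2$ twice. Suppose first that $d_L\ge S-1$. Take $f_1=1$, which has depth $S-1$. Include among $f_2,\dots,f_L$ the monomials of all depths $d_i<S-1$. Then (a) follows. This case includes every odd $L$, since then $d_L=(L-1)w/2\ge S-1$.

Otherwise $L=2r$ and $b=S-1-d_L\ge1$, where $d_L=(r-1)w+1$. Take $f_1=1+u^b$ and the monomials of depths $d_1,\dots,d_{L-1}$. The monomials settle all $j\le d_L$. The last of them is $u^{b+1}$, and it covers $d_L\le j\le rw$. From $2(S-1)\le(2r-1)w$ we get $S+b\le rw$ and $b+1\le w/2$. Hence $\omega_i=0$ for $S<i\le S+b$, and $S+b\le n$. For $S\le i\le S+b$, the coefficient of $u^i$ in $\dot f_1=\omega f_1$ reads
\[
\Big(\omega_i+\frac{\dot e_i}{i!}\Big)+\Big(\omega_{i-b}+\frac{b!}{i!}\dot e_{i-b}\Big)=0.
\]
For $i>S$ the first bracket vanishes. The second bracket is then \eqref{eq:cover} for the monomial $u^b$. Together with the equation for $u^{b+1}$, it settles $d_L+2\le j\le S$. Now the first bracket vanishes for $i=S$ as well, which settles $j=d_L+1$. This proves (a).

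For (b) all $\dot e_j$ vanish, and at order $n-1$ a depth $d$ covers $d<j\le d+w-1$. Take $f_1=1$ and the monomials whose depths are the numbers $0,w-1,\dots,(L-2)(w-1)$ that are below $S-1$. Since $(L-1)(w-1)\ge(L-1)w/2\ge S-1$, these cover $1\le j\le S-1$. Thus $\omega_1=\dots=\omega_{S-1}=0$, and all initial values have zero variation.
\end{IEEEproof}

Fix $\theta^0$ as in the lemma. From now on, constants may depend on $\theta^0$. For $\theta,\theta'$ in a small ball $\mathcal N$ about $\theta^0$, injectivity gives
\begin{equation}\label{eq:immersion}
\norm{\mathcal J_n(\theta)-\mathcal J_n(\theta')}\ge c\norm{\theta-\theta'}.
\end{equation}
Mark the functions belonging to $\theta'$ with a tilde. On a fixed disc about $u=0$, all $\varphi_l$ are bounded and analytic, and $|\varphi_l-\widetilde\varphi_l|\le C\norm{\theta-\theta'}$. By Cauchy's estimate, for $i\le n$ and small $\delta$, the Taylor remainder of $\varphi_l-\widetilde\varphi_l$ after order $i$ is $O(\delta^{i+1}\norm{\theta-\theta'})$ at every $u_m$.

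\emph{Upper bound.} Return any parameters consistent with the data. Two consistent choices satisfy $\fro{\bm Y-\bm Y'}\le2\epsilon\sqrt{ML}$ and
\[
G_mf_1(u_m)(\varphi_l-\widetilde\varphi_l)(u_m)=(\bm Y-\bm Y')_{m,l}-\widetilde\varphi_l(u_m)(\bm Y-\bm Y')_{m,1}.
\]
So $(\varphi_l-\widetilde\varphi_l)(u_m)$ has root mean square $O(\epsilon)$ over $m\in I$. For polynomials of degree at most $n$ in $m/M$, this norm is equivalent to the norm of the coefficients, uniformly in $M>n$. Hence
\[
\delta^n\norm{\mathcal J_n(\theta)-\mathcal J_n(\theta')}\le C\epsilon+C\delta^{n+1}\norm{\theta-\theta'}.
\]
With \eqref{eq:immersion} and small $\delta$, we get $\norm{\theta-\theta'}\le C\epsilon\delta^{-n}$. Multiplying by $\delta/M$ gives the bound on the locations.

\emph{Lower bound.} By Lemma~\ref{lem:jets} and the constant rank theorem, the level set of $\mathcal J_{n-1}$ through $\theta=\theta^0$ contains a smooth curve along which $\dot{\bm z}\ne\bm0$. Choose $\theta'$ on this curve at distance $c\epsilon\delta^{-n}$ from $\theta$, so that $\norm{\bm z-\bm z'}\asymp\norm{\theta-\theta'}$. Take $G_m=3/2$ and $G'_m=G_mf_1(u_m)/\widetilde f_1(u_m)$. Both are admissible for small $\delta$. Then
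\[
|(\bm Y-\bm Y')_{m,l}|=|G_mf_1(u_m)(\varphi_l-\widetilde\varphi_l)(u_m)|\le C\delta^n\norm{\theta-\theta'}\le\epsilon/2.
\]
So both triples are consistent with the data $\bm Y$. The entries of $\bm z-\bm z'$ sum to zero, and therefore $\md(\mathcal T,\mathcal T')\ge c\epsilon\delta^{1-n}/M$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BD} Y.~Bresler and A.~H. Delaney, ``Resolution of overlapping echoes of unknown shape,'' in \emph{Proc. ICASSP}, 1989.
\bibitem{RK} R.~Roy and T.~Kailath, ``ESPRIT---estimation of signal parameters via rotational invariance techniques,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, 1989.
\bibitem{KL} M.~Kalra and K.~Lee, ``Stable estimation of pulses of unknown shape from multiple snapshots via ESPRIT,'' arXiv:2308.16265, 2023.
\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin, ``Super-resolution of near-colliding point sources,'' \emph{Inf. Inference}, vol.~10, 2021.
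\bibitem{LZ} P.~Liu and H.~Zhang, ``A theory of computational resolution limit for line spectral estimation,'' arXiv:2003.02917, 2020.
\bibitem{LZGL} W.~Li, Z.~Zhu, W.~Gao, and W.~Liao, ``Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.
\bibitem{LYSPA} P.~Liu, S.~Yu, O.~Sabet, L.~Pelkmans, and H.~Ammari, ``Mathematical foundation of sparsity-based multi-snapshot spectral estimation,'' arXiv:2202.11189, 2022.
\bibitem{HL} W.~Huang and P.~Liu, ``Stability analysis of single- and multi-snapshot ESPRIT,'' arXiv:2611.13633, 2026.
\bibitem{ELT} Y.~C. Eldar, W.~Liao, and S.~Tang, ``Sensor calibration for off-the-grid spectral estimation,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~48, 2020.
\bibitem{Chi} Y.~Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' arXiv:1506.02751, 2015.
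\bibitem{YTW} D.~Yang, G.~Tang, and M.~B. Wakin, ``Super-resolution of complex exponentials from modulations with unknown waveforms,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{LZC} Q.~Lian, J.~Zhu, and L.~Cao, ``Quantum limits of blind superresolution imaging,'' arXiv:2610.28089, 2026.
\bibitem{ASO} D.~Ast\'ely, A.~L. Swindlehurst, and B.~Ottersten, ``Spatial signature estimation for uniform linear arrays with unknown receiver gains and phases,'' \emph{IEEE Trans. Signal Process.}, vol.~47, 1999.
\bibitem{SG} A.~L. Swindlehurst and J.~H. Gunther, ``Methods for blind equalization and resolution of overlapping echoes of unknown shape,'' \emph{IEEE Trans. Signal Process.}, vol.~47, 1999.
\bibitem{HZ} R.~Hartley and A.~Zisserman, \emph{Multiple View Geometry in Computer Vision}, 2nd ed. Cambridge Univ. Press, 2004.
\bibitem{HKP} H.~He, D.~Kressner, and B.~Plestenjak, ``Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding,'' \emph{Numer. Algorithms}, 2024.
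\bibitem{BKL} C.~Baiocchi, V.~Komornik, and P.~Loreti, ``Ingham--Beurling type theorems with weakened gap conditions,'' \emph{Acta Math. Hungar.}, vol.~97, 2002.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Tro} J.~A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol.~3, 2011.
\end{thebibliography}
\end{document}
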